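# The Cost of Convex and Well Conditioned Merit Functions for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented primal-dual function of Jarre and Rendl is convex but ill conditioned for semidefinite programs. Their regularization is well conditioned but not convex. We ask how many projections onto the constraint subspace one function evaluation needs if both properties are to hold. Consider programs with $m$ equations and matrices of order $l$ whose solutions are nondegenerate and strictly complementary, with primal and dual ranks $r,s\ge1$. Put $n=l(l+1)/2$ and

$$k^*=\min\Big\{m,\ n-m,\ \max\Big\{\tbinom{r+1}{2},\tbinom{s+1}{2}\Big\}\Big\}.$$

Suppose that a merit function is quasiconvex with Lipschitz gradient for all strictly feasible programs, and that it accesses the constraints only through fewer than $k^*-4\sqrt{rs}$ adaptively chosen projections. We prove that for almost all programs with these ranks its growth at the solution is no better than quartic. Conversely, $k^*$ projections suffice for a convex function with Lipschitz gradient that grows quadratically for almost all of them.

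**Key words.** Semidefinite program, augmented primal-dual function, quadratic growth, oracle complexity.

## 1 Introduction

We show that the poor conditioning of the augmented primal-dual function (apd-function) of Jarre and Rendl [5] cannot be repaired with few projections unless convexity is given up. The apd-function $\tilde\phi$ is half the squared distance to the primal-dual cone, restricted to the affine space $\boldsymbol A$ of pairs that satisfy the linear equations and have zero duality gap. For solvable linear programs it grows quadratically, by Hoffman's bound [4]. For semidefinite programs its growth is only quartic in some directions. Jarre and Rendl restore quadratic growth by adding the nonconvex term $\|XS-SX\|^2$ or $\|XS\|^2$. They remark that they know of no computable characterization of the solution that is both convex and well conditioned.

If cost is ignored, the squared distance to the solution set has both properties. The question is therefore one of cost. We count the only operation through which the apd-method sees the constraints, the projection onto the constraint subspace. All other computations are free and exact. The same bound on the number of projections must hold for every program, and convexity is required for every strictly feasible program.

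In this model we determine, up to an additive term of at most $2l$, the number of projections needed for good conditioning on almost all programs with a given solution rank. If all ranks are to be covered, the number lies between $\min\{m,n-m\}-3l$ and $\min\{m,n-m\}$. The latter number suffices to reconstruct a generic constraint subspace completely. Below the threshold, the apd-function already has the best order of growth that a smooth convex function can have.

Several neighbouring results concern particular functions or algorithms. The quartic growth of $\tilde\phi$ is a case of Sturm's error bound [9]. Nonsmooth exact penalties grow quadratically under strict complementarity, see [8], and smooth nonconvex merit functions are studied in [12]. Wang and Kılınç-Karzan [13] obtain a strongly convex reformulation for a special class of programs from a certificate of strict complementarity. Splitting methods converge locally linearly under strict complementarity [6, 7], but they are not descent methods for a fixed convex merit function. We know of no earlier lower bound for semidefinite programs that covers all convex merit functions of a given cost.

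Our proof uses the fact that the unobserved part of a rotationally invariant random matrix remains invariant after adaptive queries. This device is taken from lower bounds for matrix-vector products [2, 3, 10]. The comparison of distributions in Section 4 is a form of Le Cam's contiguity. Averaging along null directions of a quadratic form, as in Section 5, is familiar from compensated compactness [11].

## 2 Semidefinite programs and merit functions

Let $E=\mathcal S^l$ be the space of symmetric $l\times l$ matrices, of dimension $n$, with scalar product $X\bullet S=\operatorname{trace}(XS)$. Matrices carry the Frobenius norm, and linear maps on $E$ the operator norm. The orthogonal projection onto $V$ is denoted by $\Pi_V$. Fix $1\le m<n$, and let $\mathbb G$ be the Grassmannian of subspaces $\mathcal L\subset E$ of codimension $m$. We consider

$$(P)\qquad\text{minimize } C\bullet X\mid X\in\mathcal L+B,\ X\succeq0,$$
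$$(D)\qquad\text{minimize } B\bullet S\mid S\in\mathcal L^\perp+C,\ S\succeq0.$$

The gap $X\bullet S$ is affine on $(\mathcal L+B)\times(\mathcal L^\perp+C)$. Let $\boldsymbol A$ be the affine subset on which it is zero, and let $\boldsymbol C$ be the cone of positive semidefinite pairs. The solutions are the points of $\boldsymbol A\cap\boldsymbol C$, and $\tilde\phi(Z)=\frac12d(Z,\boldsymbol C)^2$. Note that $\boldsymbol A$ is determined by $\mathcal L$ and any one of its points $Z=(X,S)$.

A *merit function* is a Borel function $F(Z,\mathcal L)\ge0$, defined for $X\bullet S=0$ and $\mathcal L\in\mathbb G$, which is zero exactly when $Z\in\boldsymbol C$. It is *computable with $k$ projections* if there are Borel maps $q_1,\dots,q_k$ with values in $E$, and a Borel function $f$, such that

$$q_j=q_j(Z,\Pi_{\mathcal L}q_1,\dots,\Pi_{\mathcal L}q_{j-1}),\qquad F(Z,\mathcal L)=f(Z,\Pi_{\mathcal L}q_1,\dots,\Pi_{\mathcal L}q_k).$$

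We call $q_j$ the queries and $\Pi_{\mathcal L}q_j$ the answers. The normalized data $\Pi_{\mathcal L^\perp}B=\Pi_{\mathcal L^\perp}X$ and $\Pi_{\mathcal L}C=\Pi_{\mathcal L}S$ cost two projections.

Let $r+s=l$, and let $M_r$ be the $n$-dimensional manifold of pairs $W=(X,S)\in\boldsymbol C$ with $XS=0$ and ranks $r$ and $s$. Let $U=U(W)$ and $U'=U'(W)$ consist of the matrices in $E$ whose range lies in the range of $X$ and of $S$, respectively. Their dimensions are $d=\binom{r+1}2$ and $d'=\binom{s+1}2$. The program with solution $W$ and subspace $\mathcal L$ is called *regular* if it is nondegenerate in the sense of [1], that is, if

$$\mathcal L\cap U=\{0\},\qquad \mathcal L^\perp\cap U'=\{0\}.$$

**Assumption 1** *We have $r,s\ge1$ and $d\le m\le n-d'$.*

The bounds on $m$ are necessary for regularity. Under them, for each $W$ almost every $\mathcal L$ gives a regular program. "Almost all programs of rank $r$" means almost all $(W,\mathcal L)\in M_r\times\mathbb G$. We call $F$ *well conditioned* for a program if $F(Z,\mathcal L)/\|Z-W\|^2$ lies between two positive constants for $Z\in\boldsymbol A$ near $W$. The constants may depend on the program.

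The following facts are known in substance, see [1, 9].

**Lemma 1** *(a) At the solution $W=(X,S)$ of a regular program, $\Delta X\,S+X\,\Delta S\ne0$ for every nonzero $(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp$.*

*(b) Every $Z=(X,S)$ with $X\bullet S=0$ satisfies $\|XS\|^2\le3\|Z\|^3d(Z,\boldsymbol C)$.*

**Proof.** (a) Choose an orthonormal basis in which $X=\operatorname{Diag}(\Lambda,0)$ and $S=\operatorname{Diag}(0,\Sigma)$. If $\Delta X\,S+X\,\Delta S=0$, then $\Delta S_{11}=0$, $\Delta X_{22}=0$ and $\Delta X_{12}=-\Lambda\Delta S_{12}\Sigma^{-1}$. Hence

$$0=\Delta X\bullet\Delta S=-2\|\Lambda^{1/2}\Delta S_{12}\Sigma^{-1/2}\|^2 .$$

Thus $\Delta X\in U$ and $\Delta S\in U'$, and both are zero by regularity.

(b) Let $g=d(Z,\boldsymbol C)\le\|Z\|$, and split $X=X_+-X_-$, $S=S_+-S_-$ into positive and negative parts. The zero gap gives $X_+\bullet S_+\le X_+\bullet S_-+X_-\bullet S_+\le\|Z\|g$. Therefore

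$$\|X_+S_+\|^2\le\|X_+\|\,\|S_+\|\,X_+\bullet S_+\le\tfrac12\|Z\|^3g .$$

Moreover $\|XS-X_+S_+\|=\|X_-S+X_+S_-\|\le\|Z\|g$. The claim follows since $(1+2^{-1/2})^2<3$. □

For a regular program, Lemma 1 yields $c>0$ with

$$c\,\|Z-W\|^4\le\tilde\phi(Z)\le\tfrac12\|Z-W\|^2\qquad\text{for }Z\in\boldsymbol A\text{ near }W. \tag{1}$$

## 3 The number of projections

Let $k^*=\min\{m,n-m,\max\{d,d'\}\}$. Our main result states that the factor two between the exponents in (1) cannot be avoided with few projections. Differentiability is not required.

**Theorem 1** *Let Assumption 1 hold and let $p>0$. Let the merit function $F$ be computable with $k<k^*-4\sqrt{rs}$ projections, and let it be quasiconvex on $\boldsymbol A$ whenever $(P)$ and $(D)$ are strictly feasible. If*

$$\limsup_{Z\to W,\ Z\in\boldsymbol A}\frac{F(Z,\mathcal L)}{\|Z-W\|^{p}}<\infty \tag{2}$$

*for almost all programs of rank $r$, then for almost all programs of rank $r$*

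$$\liminf_{Z\to W,\ Z\in\boldsymbol A}\frac{F(Z,\mathcal L)}{\|Z-W\|^{2p}}<\infty. \tag{3}$$

A merit function with locally Lipschitz gradient satisfies (2) with $p=2$. The next theorem shows that the bound on $k$ is nearly best possible.

**Theorem 2** *For each $k\le\min\{m,n-m\}$ there is a merit function, computable with $k$ projections of fixed matrices, which is convex on every $\boldsymbol A$ and has a $36$-Lipschitz gradient there. For each $r$ that satisfies Assumption 1 and $k^*\le k$, it is strongly convex near the solution of almost all programs of rank $r$.*

**Corollary 1** *Consider merit functions that are convex for all strictly feasible programs and well conditioned for almost all programs of every rank satisfying Assumption 1. The least number of projections with which such a function is computable lies between $\min\{m,n-m\}-3l$ and $\min\{m,n-m\}$.*

**Proof.** The upper bound is Theorem 2. For the lower bound, take the largest $r$ with $d\le m$. Then $1\le r<l$ and $m\le d+r\le d+rs=n-d'$. So Assumption 1 holds and $k^*\ge\min\{m,n-m\}-l$. Apply Theorem 1 with $p=2$ and use $4\sqrt{rs}\le2l$. □

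For instance, let $l=1000$ and $m=100000$, the largest size tested in [5]. Then $k^*=m$ for every admissible rank, and at least $98000$ projections are needed.

**Simple example:** The geometry behind Theorem 1 is visible for $l=2$. For small $t>0$ consider the line

$$X(\lambda)=\begin{pmatrix}1+\lambda&3\lambda t\\3\lambda t&-6\lambda t^2\end{pmatrix},\qquad S(\lambda)=\begin{pmatrix}6\lambda t^2&-\lambda t\\-\lambda t&1\end{pmatrix}.$$

The gap is zero for all $\lambda$, so the line lies in the set $\boldsymbol A$ of some program, and $\lambda=0$ is a solution. The $(1,2)$-entry of $XS$ is $\lambda(2-\lambda)t$, and the other entries are $O(t^2)$. Hence $\tilde\phi+\|XS\|^2$ is zero at $\lambda=0$, of order $t^2$ at $\lambda=1$, and $O(t^4)$ at $\lambda=2$. It is not quasiconvex.

**Discussion:** The program in this example is nearly degenerate. A merit function might try to recognize such programs and switch off its regularization for them. In Section 4 we show that few projections cannot rule out near degeneracy. In Section 5 we replace the line by a simplex with enough free parameters to remain hidden.

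## 4 Hidden subspaces

All limits in $t$ are taken along a sequence $t\downarrow0$, and every manifold carries a smooth positive volume. A *smooth family* $f_t:\Omega\to\Omega'$ is a smooth map defined near $\{0\}\times\Omega$ in $\mathbb R\times\Omega$. Uniformly bounded functions $u_t$ are called *negligible* if they tend to zero in $L^1$ on every compact set.

**Remark 1** *Let $f_0$ be a submersion. By the implicit function theorem there are local coordinates $\omega=\psi_t(z,\zeta)$, smooth in $t$, with $f_t(\psi_t(z,\zeta))=z$. Hence $u_t\circ f_t$ is negligible whenever $u_t$ is. Approximating a bounded measurable $u$ by continuous functions, one also sees that $u\circ f_t-u\circ f_0$ is negligible.*

Fix a subspace $U\subset E$ of dimension $d$ and an integer $N\ge1$ with

$$k+2N<\min\{m,\ n-m,\ d,\ n-d\}. \tag{4}$$

In this section a *pair* $\xi=(\mathcal X,\mathcal Y)$ consists of two mutually orthogonal $N$-dimensional subspaces of $E$. Distances between subspaces are measured by their projections. Let $\Xi$ be the manifold of pairs with $\mathcal X\subset U$ and $\mathcal Y\subset U^\perp$, with uniform probability measure $\nu$.

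Let $\mathbb P$ be the uniform distribution on $\mathbb G$, and let $\mathbb P_\xi$ be the uniform distribution on $\{\mathcal L\mid\mathcal X\subset\mathcal L\subset\mathcal Y^\perp\}$. A *test* is a subset of $\mathbb G$ whose indicator function is computable with $k$ projections.

**Lemma 2** *Let $\xi_t$ be a smooth family of maps from a manifold $\Omega$ to the pairs, such that $\xi_0$ is a submersion into $\Xi$. Let $\mathcal T_t$ be tests, and put $u_t(\omega)=\mathbb P_{\xi_t(\omega)}(\mathcal T_t)$.*

*(a) If $\mathbb P(\mathcal T_t)\to0$, then $u_t$ is negligible.*

*(b) If $u_t$ is negligible, then $\limsup\mathbb P(\mathcal T_t)\le c_0\,\nu(\Xi\setminus\xi_0(\Omega))$, where $c_0\geq1$ depends only on the dimensions.*

**Proof.** *Step 1: What the answers reveal.* Put

$$V_j^+=\operatorname{span}\{\Pi_{\mathcal L}q_i\}_{i\le j},\qquad V_j^-=\operatorname{span}\{q_i-\Pi_{\mathcal L}q_i\}_{i\le j},\qquad V_j=V_j^+\oplus V_j^-.$$

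Since $\Pi_{\mathcal L}$ is known on $V_j$, we may assume that $q_{j+1}$ is a unit vector in $V_j^\perp$. Under $\mathbb P$, induction and rotational invariance give two facts. Almost surely $\dim V_j^\pm=j$. Given the first $j$ answers, $\mathcal L\cap V_j^\perp$ is uniformly distributed among the subspaces of $V_j^\perp$ of its dimension.

Let $\eta_j\in[0,1]$ be the largest number such that $\|\Pi_Uv\|\ge\eta_j\|v\|$ on $V_j^-$ and $\|\Pi_{U^\perp}v\|\ge\eta_j\|v\|$ on $V_j^+$. Put $U_j=U\cap(V_j^-)^\perp$ and $\hat U_j=U^\perp\cap(V_j^+)^\perp$. Then

$$\|\Pi_{V_j^\perp}u\|\ge\eta_j\|u\|\qquad\text{for }u\in U_j\oplus\hat U_j. \tag{5}$$

On $U_j$ this follows from $\|\Pi_{V_j^+}\Pi_U\|^2\le1-\eta_j^2$. The same argument applies on $\hat U_j$, and the images of the two spaces are orthogonal.

For a pair, let $\mathcal X',\mathcal Y'$ be the projections of $\mathcal X,\mathcal Y$ onto $V_j^\perp$, and let

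$$e_j=\max\{\|\Pi_{V_j^-}\Pi_{\mathcal X}\|,\ \|\Pi_{V_j^+}\Pi_{\mathcal Y}\|\}.$$

The pair is *consistent* if $e_j=0$, and then $\mathcal X'\perp\mathcal Y'$. The consistent pairs in $\Xi$ form the submanifold $\Xi_j=\{\mathcal X\subset U_j,\ \mathcal Y\subset\hat U_j\}$, of codimension at most $2jN$.

*Step 2: Volume estimates.* Draw $\omega$ independently of $\mathcal L$ from a smooth probability density $\pi$ with compact support. We write $\mathbb P$ for the joint law as well. With $(\mathcal X,\mathcal Y)=\xi_t(\omega)$ define

$$\mathcal E=\{\|\Pi_{\mathcal L^\perp}\Pi_{\mathcal X}\|\le\epsilon,\ \|\Pi_{\mathcal L}\Pi_{\mathcal Y}\|\le\epsilon\},\qquad\mathbb Q=\mathbb P(\,\cdot\mid\mathcal E).$$

By invariance, $\omega$ has density $\pi$ under $\mathbb Q$ too. On $\mathcal E$ we have $e_j\le\epsilon$. Below, no constant depends on $t$, $\epsilon$ or the algorithm, and the meaning of "small" does not depend on the algorithm.

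In a space of dimension $n'$, the subspaces that contain one member of a pair and are orthogonal to the other form a sub-Grassmannian of codimension $N(n'-N)$. The codimension is smaller if the members have smaller dimension. So $\mathbb P(\mathcal E)$ is of exact order $\epsilon^{N(n-N)}$. Put

$$D_j=\mathbb P(\mathcal E\mid\omega,\text{ first }j\text{ answers})\,/\,\mathbb P(\mathcal E).$$

The same count in $V_j^\perp$ gives

$$D_j\ge c\,\epsilon^{-2jN}\qquad\text{if }\xi_t(\omega)\text{ is within }\epsilon/2\text{ of a consistent pair}, \tag{6}$$

where $c>0$ depends only on the dimensions. For fixed $\eta>0$ and small $t,\epsilon$ it also gives

$$D_j\le c_\eta\,\epsilon^{-2jN}\,\mathbf 1\{e_j\le\epsilon\}\qquad\text{if }\eta_j\ge\eta. \tag{7}$$

Indeed, if $e_j\le\epsilon$, then $\mathcal X\oplus\mathcal Y$ is close to a subspace of $U_j\oplus\hat U_j$. By (5), the singular values of $\Pi_{V_j^\perp}$ on it are at least $\eta/2$. Thus $\mathcal X'$ and $\mathcal Y'$ have dimension $N$ and are orthogonal up to $O(\epsilon)$. The event $\mathcal E$ then confines $\mathcal L\cap V_j^\perp$ to an $O(\epsilon)$-neighbourhood of a sub-Grassmannian of codimension $N(n-2j-N)$.

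In local orthonormal frames, consistency amounts to $2jN$ smooth equations. If $\eta_j>0$, their differentials are independent along $\Xi_j$, because $U$ projects onto $V_j^-$ and $U^\perp$ onto $V_j^+$. Composition with the submersion $\xi_0$ preserves this. The coarea formula therefore yields:

(∗) *If $t,\epsilon\to0$ and the spaces $V_j^\pm$ converge with $\eta_j\ge\eta$, then the measures $\epsilon^{-2jN}\mathbf 1\{e_j\le\epsilon\}\,\pi$ converge weakly. The limit lives on $\xi_0^{-1}(\Xi_j)$, where its density is $\pi$ times a positive continuous function.*

The spaces $V_j^\pm$ with $\eta_j\ge\eta$ form a compact set, so bounds derived from (∗) are uniform in them.

*Step 3: For each $\gamma>0$ there is $\eta>0$ such that $\mathbb Q(\eta_k<\eta)\le\gamma$ for all small $t,\epsilon$.* We prove this for $\eta_j$ by induction, starting from $\eta_0=1$. Let $j<k$. By the induction hypothesis we may work on the event $\eta_j\ge\eta$. Write $q=q_{j+1}$ and $H=(V_j+\mathcal X+\mathcal Y)^\perp$.

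First, $\mathbb Q(\eta_j\ge\eta,\ \|\Pi_Hq\|\le\delta)\to0$ as $t,\epsilon,\delta\to0$, uniformly over the algorithms. By (7), (∗) and compactness of the unit sphere, it suffices to show that $q\in\mathcal X'+\mathcal Y'$ holds only on a closed null subset of $\Xi_j$. By (5), this condition forces $\mathcal X\oplus\mathcal Y$ to contain one specific nonzero vector of $U_j\oplus\hat U_j$. Both summands have dimension greater than $N$, so the set is null.

Next, condition on $\omega$ and the first $j$ answers. Under $\mathbb Q$ the law of $\mathcal L$ is invariant under the orthogonal group of $H$. Up to $O(\epsilon)$ we have $\mathcal X'\subset\mathcal L$ and $\mathcal Y'\subset\mathcal L^\perp$. Hence $\Pi_{\mathcal L}$ agrees on $H$, up to $O(\epsilon)$, with $\Pi_{\mathcal L''}$, where $\mathcal L''$ is the spectral subspace of $\Pi_H\Pi_{\mathcal L}\Pi_H$ for the eigenvalues above $1/2$. By invariance, $\mathcal L''$ is uniformly distributed in $H$. Its dimension $n-m-j-N$ and its codimension $m-j-N$ are positive.

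By (4) there is a unit vector $u\in U_j$ orthogonal to $\mathcal X'$, $\mathcal Y'$ and $q$. The vector $\Pi_Hu=\Pi_{V_j^\perp}u$ has norm at least $\eta$ and is orthogonal to $\Pi_Hq$. Consequently

$$u\bullet\Pi_{\mathcal L}q=\|\Pi_Hu\|\,\|\Pi_Hq\|\,\beta+O(\epsilon),$$

where $\beta$ is distributed as an off-diagonal entry of $\Pi_{\mathcal L''}$. This is a fixed law without an atom at zero.

So outside an event of arbitrarily small probability, the new vector $v=q-\Pi_{\mathcal L}q$ satisfies $|u\bullet v|\ge\delta'$ for a suitable $\delta'>0$. For $v_0\in V_j^-$ and real $\lambda$ we then have

$$\|\Pi_U(v_0+\lambda v)\|\ge\max\{\delta'|\lambda|,\ \eta\|v_0\|-|\lambda|\}.$$

This bounds $\Pi_U$ from below on $V_{j+1}^-$. Choosing $u\in\hat U_j$ instead bounds $\Pi_{U^\perp}$ from below on $V_{j+1}^+$. The induction is complete.

*Step 4: Comparing $\mathbb P$ and $\mathbb Q$.* Let $\tau\in[0,1]$ be a function of the answers, and let $\gamma>0$. Step 3, (7) and (∗) give, for small $t,\epsilon$,

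$$\mathbb E_{\mathbb Q}\tau\le\gamma+c_\gamma\,\mathbb E_{\mathbb P}\tau. \tag{8}$$

For the converse, put $\mu=\nu(\Xi\setminus\xi_0(\Omega))$. Choose a compact subset $K$ of the open set $\xi_0(\Omega)$ with $\nu(\Xi\setminus\operatorname{int}K)\le\mu+\gamma$. Choose $\pi$ such that $K\subset\xi_0(\{\pi>0\})$. Let $G$ be the event that $\eta_k\ge\eta$ and $\Xi_k$ meets $K$. This is a compact condition on $V_k^\pm$.

On $G$, the implicit function theorem provides $c_1>0$ such that $e_k\le c_1\epsilon$ implies the hypothesis of (6). By (∗), the set $\{e_k\le c_1\epsilon\}$ has $\pi$-measure at least $c_2\epsilon^{2kN}$. Hence $\mathbb E_{\mathbb P}(\tau\mathbf 1_G)\le c_3\,\mathbb E_{\mathbb Q}\tau$.

To bound the probability that $G$ fails, let $\mathbb Q_0$ be the measure $\mathbb Q$ for the special case $\Omega=\Xi$, $\xi_t=\mathrm{id}$, $\pi=\nu$. Since $\Xi_k$ always has codimension at most $2kN$, (6) gives $\mathbb P\le c_0\mathbb Q_0$ on events determined by the answers. Choose $\eta$ by Step 3 for $\mathbb Q_0$. Under $\mathbb Q_0$ the pair has law $\nu$, and it lies within $O(\epsilon)$ of $\Xi_k$ when $\eta_k\ge\eta$. So for small $\epsilon$ the event $G$ fails with $\mathbb Q_0$-probability at most $\mu+3\gamma$. Altogether,

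$$\mathbb E_{\mathbb P}\tau\le c_0(\mu+3\gamma)+c_3\,\mathbb E_{\mathbb Q}\tau. \tag{9}$$

*Step 5: The limit $\epsilon\to0$.* Fix a small $t$. By invariance, the law of $\mathcal L$ under $\mathbb Q$ converges weakly to $\bar{\mathbb Q}=\int\mathbb P_{\xi_t(\omega)}\,\pi(\omega)\,d\omega$. Thus (8) and (9) hold with $\bar{\mathbb Q}$ in place of $\mathbb Q$ if all query maps and the output map are continuous.

By the theorems of Lusin and Tietze, the maps of a Borel algorithm can be replaced by continuous ones, changing its run only on a set of arbitrarily small $(\mathbb P+\bar{\mathbb Q})$-measure. The constants do not depend on the algorithm, so both inequalities hold for $\bar{\mathbb Q}$ and $\tau=\mathbf 1_{\mathcal T_t}$. Letting first $t$ and then $\gamma$ tend to zero proves (a) and (b). □

## 5 The lower bound

Exchanging $(P)$ and $(D)$ if necessary, we assume $r\ge s$. Then $k^*=\min\{m,n-m,d,n-d\}$. Put $N=\lfloor2\sqrt{rs}\rfloor\ge2$. The hypothesis of Theorem 1 implies (4).

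### 5.1 Coordinates

For $\Lambda,T\in\mathcal S^r$, $\Sigma,Y\in\mathcal S^s$ and $P,Q\in\mathbb R^{r\times s}$ write

$$X[\Lambda,P,Y]=\begin{pmatrix}\Lambda&\Lambda P\\P^T\Lambda&P^T\Lambda P+Y\end{pmatrix},\qquad S[\Sigma,Q,T]=\begin{pmatrix}Q\Sigma Q^T+T&-Q\Sigma\\-\Sigma Q^T&\Sigma\end{pmatrix}.$$

Here $Y$ and $T$ are Schur complements, and

$$X[\Lambda,P,Y]\bullet S[\Sigma,Q,T]=\Lambda\bullet\big((P-Q)\Sigma(P-Q)^T\big)+\Lambda\bullet T+\Sigma\bullet Y. \tag{10}$$

For $\theta=(\Lambda,\Sigma,Q)$ with $\Lambda,\Sigma\succ0$, put $W(\theta)=(X[\Lambda,Q,0],S[\Sigma,Q,0])$. This chart covers $M_r$ up to a null set.

Let $\mathcal Z$ be the manifold of all $z=(\theta,R,Y,T)$ with $\Lambda\bullet(R\Sigma R^T)+\Lambda\bullet T+\Sigma\bullet Y=0$, and let $\mathcal Z_0$ be its submanifold $R=0$. By (10), the points

$$Z_t(z)=\big(X[\Lambda,Q+tR,t^2Y],\ S[\Sigma,Q,t^2T]\big)$$

have zero gap. Their distance from $M_r$ is $O(t^2)$ if $R=0$, and of exact order $t$ otherwise. Let $\Xi(z)$ be the manifold $\Xi$ formed with $U=U(W(\theta))$.

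### 5.2 A family of simplices

**Lemma 3** *There are a manifold $\Omega$ and smooth families $z_t^0,\dots,z_t^N:\Omega\to\mathcal Z_0$, $\bar z_t:\Omega\to\mathcal Z$ and $\xi_t=(\mathcal X,\mathcal Y)$ with the following properties.*

*(i) $Z_t(\bar z_t)$ is the mean of the points $Z_t(z_t^\alpha)$. If $t>0$ and $\mathcal X\subset\mathcal L\subset\mathcal Y^\perp$, all these points lie in the set $\boldsymbol A$ of one strictly feasible program with subspace $\mathcal L$.*

*(ii) The maps $(z_0^\alpha,\xi_0)$ and $(\bar z_0,\xi_0)$ are submersions into $\{(z,\xi)\mid\xi\in\Xi(z)\}$, where $z$ ranges over $\mathcal Z_0$ and $\mathcal Z$, respectively.*

*(iii) Put $\mathcal O(z)=\xi_0(\bar z_0^{-1}(z))$. For each $\theta$, the supremum of $\nu(\mathcal O(z))$ over $z=(\theta,R,Y,T)\in\mathcal Z$ with $R\ne0$ equals one.*

**Proof.** Greek indices run over $0,\dots,N$ and Latin indices over $1,\dots,N$. We write "av" for the mean over $\alpha$.

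The *first order parameters* are $\Sigma\succ0$, $Q$, matrices $\Lambda_\alpha\succ0$, and directions $(\Sigma'_\alpha,Q'_\alpha)$ with sum zero. Put $G_i=\Lambda_i-\Lambda_0$. We require that

- the matrices $\Lambda_\alpha$ are linearly independent,
- the directions $(\Sigma_i',Q_i')$ are linearly independent,
- the products $G_iQ_j'$ span $\mathbb R^{r\times s}$.

The last condition holds generically, since it holds in the following example. Let $h=\lceil\sqrt{r/s}\rceil$, so that $\lceil r/h\rceil\le hs\le N$. Let the $Q_j'$ include a basis of the matrices supported in the first $h$ rows. Let the $G_i$ include $I$ and symmetric permutation matrices that move these rows to each further block of at most $h$ rows.

The *second order parameters* are matrices $Y_\alpha\in\mathcal S^s$, real numbers $a_\alpha$, and matrices $K_\alpha\in\mathcal S^r$ orthogonal to $\Lambda_0,\dots,\Lambda_N$. All parameters together form a manifold $\hat\Omega$.

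Put $\Sigma_\alpha=\Sigma+t\Sigma_\alpha'$ and $Q_\alpha=Q+tQ_\alpha'$. Let $T_\beta$ be the unique matrix in $K_\beta+\operatorname{span}\{\Lambda_\alpha\}$ such that, for all $\alpha$,

$$\Lambda_\alpha\bullet\big((Q'_\alpha-Q'_\beta)\Sigma_\beta(Q'_\alpha-Q'_\beta)^T\big)+\Lambda_\alpha\bullet T_\beta+\Sigma_\beta\bullet Y_\alpha=a_\alpha-a_\beta. \tag{11}$$

Let $\Omega\subset\hat\Omega$ be the open set on which $Y_1\succ0$ and, at $t=0$, $T_0\succ0$. Define

$$z_t^\alpha=(\Lambda_\alpha,\Sigma_\alpha,Q_\alpha,0,Y_\alpha,T_\alpha),\qquad(X_\alpha,S_\alpha)=Z_t(z_t^\alpha).$$

(i) By (10) and (11), $X_\alpha\bullet S_\beta=t^2(a_\alpha-a_\beta)$. Hence $z_t^\alpha\in\mathcal Z_0$, the mean has zero gap, and the spaces

$$\mathcal X=\operatorname{span}\{X_i-X_0\},\qquad\mathcal Y=\operatorname{span}\{(S_i-S_0)/t\}$$

are orthogonal. For $\mathcal X\subset\mathcal L\subset\mathcal Y^\perp$ all points therefore lie in the same set $\boldsymbol A$. The program is strictly feasible because $X_1\succ0$ and $S_0\succ0$ for small $t>0$.

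To compute the mean, put

$$\Lambda=\operatorname{av}\Lambda_\alpha,\qquad R_0=\Lambda^{-1}\operatorname{av}(\Lambda_\alpha Q'_\alpha),\qquad R_1=\operatorname{av}(Q'_\alpha\Sigma'_\alpha)\Sigma^{-1}.$$

Comparing blocks shows that the mean is $Z_t(\bar z_t)$, where $\bar z_t=(\Lambda,\Sigma,Q+t^2R_1,R_0-tR_1,Y,T)$ and

$$Y=\operatorname{av}\big(Y_\alpha+(Q'_\alpha-R_0)^T\Lambda_\alpha(Q'_\alpha-R_0)\big),\qquad T=\operatorname{av}\big(T_\alpha+(Q'_\alpha-tR_1)\Sigma_\alpha(Q'_\alpha-tR_1)^T\big).$$

These expressions and the generators of $\mathcal X$ and $\mathcal Y$ are smooth at $t=0$.

(ii) Let $t=0$. The map $G\mapsto X[G,Q,0]$ is an isomorphism onto $U$. The derivative of $(\Sigma,Q)\mapsto S[\Sigma,Q,0]$ is injective, and by (10) and a dimension count its range is $U^\perp$. Under these isomorphisms, $\mathcal X$ is the span of the $G_i$ and $\mathcal Y$ is the span of the $(\Sigma_i',Q_i')$. So $\xi_t$ is a smooth family of pairs. Moreover, both $(\Lambda_\beta,\Sigma,Q,\xi_0)$ and $(\Lambda,\Sigma,Q,\xi_0)$ depend submersively on the first order parameters.

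Replace $(\Sigma_i',Q_i')$ by $\sum_jc_{ij}(\Sigma_j',Q_j')$ with an invertible matrix $c$, and adjust $(\Sigma_0',Q_0')$ to keep the sum zero. This leaves $(\Lambda,\Sigma,Q,\xi_0)$ unchanged and gives

$$R_0=\frac1{N+1}\,\Lambda^{-1}\sum_{i,j}c_{ij}\,G_iQ_j'. \tag{12}$$

By the spanning condition, this is a surjective linear function of $c$.

Finally, fix the first order parameters. Then $(Y_\beta,T_\beta)$ and $(Y,T)$ are affine functions of the second order parameters. The matrices $Y_\beta$ and $Y$ can be given any value. With all $Y_\alpha$ fixed, (11) shows that $a$ and $K$ move $T_\beta$ in every direction orthogonal to $\Lambda_\beta$, and $T$ in every direction orthogonal to $\Lambda$. So these affine maps are onto the hyperplanes prescribed by the equation of $\mathcal Z$. This proves (ii).

(iii) Fix $\theta$. Almost every $\xi$ arises from first order parameters with this mean $\Lambda$: take a sufficiently small basis $G_i$ of $\mathcal X$. For such $\xi$, formula (12) attains almost every $R$ with an invertible $c$. By Fubini's theorem, some $R\ne0$ is attained for almost every $\xi$. Complete it to a point $z=(\theta,R,Y,T)\in\mathcal Z$. By the preceding paragraph, for almost every $\xi$ there is a point of $\hat\Omega$ with $(\bar z_0,\xi_0)=(z,\xi)$.

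It remains to move this point into $\Omega$. Choose $J\in\mathcal S^r$ with $\Lambda_\alpha\bullet J=1$ for all $\alpha$. Let $b_1=-b$, $b_2=b$, and let the other $b_\alpha$ be zero. Replace

$$T_\alpha\ \text{ by }\ T_\alpha+\lambda I+b_\alpha J,\qquad Y_\alpha\ \text{ by }\ Y_\alpha-\frac{\lambda\operatorname{trace}\Lambda_\alpha+b_\alpha}{\operatorname{trace}\Sigma}\,I,\qquad a_\alpha\ \text{ by }\ a_\alpha-b_\alpha .$$

At $t=0$ this preserves (11) and $\xi_0$, and it changes $z$ into

$$z(\lambda)=\Big(\theta,\ R,\ Y-\lambda\frac{\operatorname{trace}\Lambda}{\operatorname{trace}\Sigma}I,\ T+\lambda I\Big).$$

For all large $\lambda$ we have $T_0\succ0$, and a large $b$ then gives $Y_1\succ0$. So almost every $\xi$ lies in $\mathcal O(z(\lambda))$ for all large $\lambda$, and $\nu(\mathcal O(z(\lambda)))\to1$. □

### 5.3 Proof of Theorem 1

Tangent vectors of $M_r$ satisfy $\Delta X\,S+X\,\Delta S=0$. By Lemma 1(a), $M_r$ is therefore transversal to $\mathcal L\times\mathcal L^\perp$ at the solution of a regular program. The pairs $(z,\mathcal L)$ with $(W(\theta),\mathcal L)$ regular form an open set of full measure. On this set, the implicit function theorem gives a smooth family $\theta_t(z,\mathcal L)$ with $\theta_0=\theta$, such that $W(\theta_t)$ solves the program through $Z_t(z)$ with subspace $\mathcal L$. Locally uniformly,

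$$\|Z_t(z)-W(\theta_t)\|\quad\text{is }O(t^2)\text{ on }\mathcal Z_0,\quad\text{and of exact order }t\text{ for }R\ne0. \tag{13}$$

Remark 1 applies to $(z,\mathcal L)\mapsto(\theta_t,\mathcal L)$, both for $z\in\mathcal Z_0$ and for $z\in\mathcal Z$.

Assume that (3) fails on a set of positive measure. Infima and suprema over $Z$ of Borel functions are Lebesgue measurable, so Egorov's theorem applies. It gives a set $\Gamma$ of regular programs $(\theta,\mathcal L)$ of positive measure, and numbers $\kappa_t\to\infty$, such that on $\Gamma$

$$F(Z,\mathcal L)\ge\kappa_t^3\,\|Z-W\|^{2p}\qquad\text{for }Z\in\boldsymbol A,\ \|Z-W\|\le\sqrt t. \tag{14}$$

Put $\gamma(\theta)=\mathbb P\{\mathcal L\mid(\theta,\mathcal L)\in\Gamma\}$, and consider the tests

$$\mathcal T_t(z)=\{\mathcal L\mid F(Z_t(z),\mathcal L)>\kappa_t^2\,t^{2p}\}.$$

By (2), almost every program eventually satisfies $F\le\kappa_t\|Z-W\|^p$ for $\|Z-W\|\le t$. The indicator function of the exceptional programs is thus negligible. By Remark 1 and (13), $\mathbb P(\mathcal T_t(z))$ is negligible on $\mathcal Z_0$.

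If $R\ne0$, then (13) and (14) show that $(\theta_t,\mathcal L)\in\Gamma$ implies $\mathcal L\in\mathcal T_t(z)$ for small $t$. By Remark 1, $\mathbf 1_\Gamma(\theta_t,\mathcal L)-\mathbf 1_\Gamma(\theta,\mathcal L)$ is negligible. After passing to a subsequence we therefore have

$$\mathbb P(\mathcal T_t(z))\to0\ \text{ for almost all }z\in\mathcal Z_0,\qquad\liminf\mathbb P(\mathcal T_t(z))\ge\gamma(\theta)\ \text{ for almost all }z\in\mathcal Z. \tag{15}$$

We first treat the vertices of the simplices. Use the coordinates $\psi_t(z,\zeta)$ of Remark 1 for the family $z_t^\alpha$. By Lemma 3(ii), for fixed $z$ the maps $\zeta\mapsto\xi_t(\psi_t(z,\zeta))$ satisfy the hypothesis of Lemma 2. Part (a) of that lemma, (15) and dominated convergence show that $\mathbb P_{\xi_t}(\mathcal T_t(z_t^\alpha))$ is negligible on $\Omega$.

Quasiconvexity and Lemma 3(i) give

$$\mathbb P_{\xi_t}(\mathcal T_t(\bar z_t))\le\sum_{\alpha=0}^N\mathbb P_{\xi_t}(\mathcal T_t(z_t^\alpha)),$$

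so the left hand side is negligible as well.

Now cover $\Omega$ by countably many charts $\psi_t(z,\zeta)$ for the family $\bar z_t$. By Fubini's theorem and a diagonal argument, there is a subsequence along which, for almost every $z$, the left hand side is negligible as a function of $\zeta$ in each chart. Apply Lemma 2(b) to the disjoint union of the $\zeta$-domains over $z$. Together with (15), this gives

$$\gamma(\theta)\le c_0\big(1-\nu(\mathcal O(z))\big)\qquad\text{for almost all }z\in\mathcal Z.$$

The image of the submersion $(\bar z_0,\xi_0)$ is open, so $\nu(\mathcal O(z))$ is lower semicontinuous. For almost every $\theta$, the inequality thus holds for all $z$ with this $\theta$. By Lemma 3(iii), $\gamma(\theta)=0$ almost everywhere. This contradicts the choice of $\Gamma$. □

## 6 A convex regularization

We prove Theorem 2 by adding the term $\|XS\|^2$ of [5] only where the answers certify that the linearized complementarity condition is nonsingular. Primes denote derivatives along a line in $\boldsymbol A$ with unit speed.

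### 6.1 A modified apd-function

Let $g=d(Z,\boldsymbol C)$, $\rho=(1+\|Z\|^2)^{1/2}$ and $\lambda=\sqrt{2l}+1$. The function $w=2+\operatorname{trace}X+\operatorname{trace}S-\rho$ is $\lambda$-Lipschitz and at least $1$ on $\boldsymbol C$. Hence $u=2\lambda g+w\ge1+\lambda g$. Put

$$\Phi=g^2/u,\qquad y=g/u\le1/\lambda .$$

The function $g$ is convex, and $g^2/2$ has a $1$-Lipschitz gradient. Where $g>0$, the derivative $g'$ is therefore locally Lipschitz, with $0\le gg''\le1$ almost everywhere. There,

$$\Phi'=2yg'-y^2u',\qquad\Phi''=\frac{2(g'-yu')^2}{u}+2y(1-\lambda y)\,g''+y^2\rho''.$$

The derivative $\Phi'$ is continuous and is zero where $g=0$. Since $|u'|\le3\lambda$ and $\rho^{-3}\le\rho''\le1$, it is Lipschitz, and almost everywhere

$$\frac{g^2}{u^2\rho^3}\le\Phi''\le35. \tag{16}$$

### 6.2 Proof of Theorem 2

Query fixed linearly independent matrices $q_1,\dots,q_k$. Let $\sigma(Z)$ be the minimum of $\|\Delta X\,S+X\,\Delta S\|$ over all $\mathcal L'\in\mathbb G$ that give the same answers as $\mathcal L$, and all unit vectors $(\Delta X,\Delta S)\in\mathcal L'\times\mathcal L'^\perp$. The function $\sigma$ is $1$-Lipschitz in $Z$ and lower semicontinuous in the answers.

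Enumerate the balls in $E\times E$ with rational centre $Z_i$ and rational radius $\tau_i>0$, $i\ge1$. Put

$$\chi_i=\max\{0,\ \tau_i^2-\|Z-Z_i\|^2\},\qquad h_i=\chi_i^4\,\|XS\|^2.$$

Each $h_i$ is twice continuously differentiable and has compact support. Call $i$ *active* if $\sigma(Z_i)>2\tau_i$. In this case $\|(XS)'\|\ge\tau_i$ on the ball, and Young's inequality gives

$$h_i''\ge2\tau_i^2\chi_i^4-c_i\big(\chi_i^3\|XS\|+\chi_i^2\|XS\|^2\big)\ge\tau_i^2\chi_i^4-c_i'\,\|XS\|^4,$$

with constants that depend only on the ball. By Lemma 1(b) and (16), $\|XS\|^4$ is at most a constant multiple of $\Phi''$ on the ball. So there are numbers $\epsilon_i>0$, independent of the program, such that $\|\epsilon_ih_i\|_{C^2}\le2^{-i}$ and, for active $i$,

$$2^{-i}\Phi''+\epsilon_ih_i''\ge\epsilon_i\tau_i^2\chi_i^4 .$$

The function

$$F=\Phi+\sum_{i\ \mathrm{active}}\epsilon_ih_i$$

is a merit function computable with $k$ projections, and $0\le F''\le36$ almost everywhere on every line in $\boldsymbol A$. If $\sigma(W)>0$, some active ball contains $W$ in its interior, and $F$ is strongly convex near $W$.

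By Lemma 1(a) and compactness, $\sigma(W)>0$ holds if $(W,\mathcal L')$ is regular for every $\mathcal L'$ with the given answers. Fix $W\in M_r$, and let $V^\pm=V_k^\pm$ be as in Section 4. Then $V^+\subset\mathcal L'\subset(V^-)^\perp$, and $\dim V^\pm=k$ for almost all $\mathcal L$. If $k=\min\{m,n-m\}$, this forces $\mathcal L'=\mathcal L$, and we are done.

Otherwise, $k\ge k^*$ implies $k\ge\max\{d,d'\}$. It suffices to show that

$$U\cap(V^-)^\perp=\{0\}\qquad\text{and}\qquad U'\cap(V^+)^\perp=\{0\}$$

for almost all $\mathcal L$. The first relation is a full rank condition on a matrix that is affine in $\Pi_{\mathcal L}$, so one example is enough. Take a $k$-dimensional space $V$ such that $V^\perp$ meets both $U$ and $\operatorname{span}\{q_i\}$ only in zero. Take $\mathcal L\subset V^\perp$ containing all $\Pi_{V^\perp}q_i$. Then $V^-=V$, as required. The second relation follows by symmetry. □

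## 7 Concluding remarks

The apd-function and its regularization in [5] each lack one of two desirable properties. Theorem 1 shows that, for generic semidefinite programs, this trade-off persists until the number of projections is within $4\sqrt{rs}$ of $k^*$. Theorem 2 explains the threshold: $k^*$ projections either determine the constraints or certify nondegeneracy.

The exact threshold inside this gap remains open, and the lower bound is void when $k^*\le4\sqrt{rs}$. The function in Theorem 2 serves to show sharpness; we count only its projections and do not propose it for computation. The lower bound also does not cover functions that are convex only for a structured class of programs, or whose number of projections may grow as a program approaches degeneracy.

## References

[1] Alizadeh, F., Haeberly, J.-P.A., and Overton, M.L. (1997): Complementarity and nondegeneracy in semidefinite programming, Mathematical Programming 77, 111–128.

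[2] Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020): The gradient complexity of linear regression, Proceedings of the 33rd Conference on Learning Theory.

[3] Dereziński, M., Epperly, E.N., and Meyer, R.A. (2026): The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[4] Hoffman, A.J. (1952): On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49, 263–265.

[5] Jarre, F., and Rendl, F. (2008): An augmented primal-dual method for linear conic programs, SIAM Journal on Optimization 19, 808–823. We refer to the preprint of April 11, 2007.

[6] Jiang, X. (2026): Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035.

[7] Kang, S., Jiang, X., and Yang, H. (2025): Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, preprint.

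[8] Liao, F.-Y., Ding, L., and Zheng, Y. (2024): Inexact augmented Lagrangian methods for conic programs: quadratic growth and linear convergence, arXiv:2410.22683.

[9] Sturm, J.F. (2000): Error bounds for linear matrix inequalities, SIAM Journal on Optimization 10, 1228–1248.

[10] Sun, X., Woodruff, D.P., Yang, G., and Zhang, J. (2019): Querying a matrix through matrix-vector products, arXiv:1906.05736.

[11] Tartar, L. (1979): Compensated compactness and applications to partial differential equations, in: Nonlinear Analysis and Mechanics, Heriot-Watt Symposium IV, Pitman, 136–212.

[12] Tseng, P. (1998): Merit functions for semi-definite complementarity problems, Mathematical Programming 83, 159–185.

[13] Wang, A.L., and Kılınç-Karzan, F. (2022): Accelerated first-order methods for a class of semidefinite programs, arXiv:2206.00224.
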